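# Permanent pinwheels in visual maps with joint rotation symmetry near onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Yahyanejad and Kardar proposed that pinwheels survive development when orientation is coupled to topography. We prove results of this kind for a continuum version of their equation, on the infinite plane and for all late times. They hold near the onset of pattern formation, for sufficiently small Gaussian initial conditions. The field may be a vector or a whole tuning curve. Its most unstable mode must be nondegenerate, which full rotation symmetry forbids. If the couplings are invariant under all joint rotations and this mode is sharply tuned, the pinwheel density stays bounded away from zero. If they are invariant under joint rotations by $\pi/N$ and single out $N$ weakly overlapping modes, we determine the local form of the map at all late times. For a vector field with square symmetry it is close to a square lattice, with 4 pinwheels per squared wavelength. For tuning curves with large $N$ it is close to a Gaussian random wave with density $\pi$, although the saturation is pointwise. For an explicit family of couplings the $N$-fold modulation may be arbitrarily weak. The two-component field with exactly isotropic couplings is not covered.

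## I. Introduction

Cells in the primary visual cortex are tuned to orientation [1], and their preferences form a map punctuated by pinwheels [2]. The map has a characteristic wavelength $\Lambda$ but is not periodic. In several distantly related species, the number of pinwheels per $\Lambda^2$ is close to $\pi$ [3].

Evolving field models produce pinwheels from noise, but tend to lose them by pair annihilation [4]. Lee, Yahyanejad and Kardar (LYK) traced this loss to an excess of symmetry [5]. They required invariance only under *joint* rotations of orientation and position, also called shift-twist symmetry [6]. Their simulations then ended in a square lattice of pinwheels instead of a pinwheel-free rainbow.

Later work studied such models through lattice planforms and amplitude equations [7, 8]. There, aperiodic maps with density near $\pi$ were obtained from long-range *nonlinear* interactions [8–10]. These analyses concern finitely many modes. To our knowledge, no bound valid for all late times has been proved for the LYK dynamics started from noise on the infinite plane. There are two obstacles.

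*(a)* The pattern may keep changing forever. General results on extended gradient systems describe an approach to the set of equilibria [11], and that set contains states without pinwheels.

*(b)* Stability of a pinwheel lattice does not show that random initial conditions reach it. Nor does it exclude invasion by other patterns from far away.

We get around both by following the field only until it saturates, and bounding its energy per unit area at that moment. We then show that *every* statistically homogeneous field of such low energy contains pinwheels. Since the energy cannot increase, the pinwheels are permanent.

The model and the two theorems are stated in Sec. II. Section III follows development through the linear regime, saturation and late times. Three longer calculations are given in the supporting information.

## II. Modeling joint rotation symmetry

### Couplings

The state at $\mathbf r\in\mathbb R^2$ is a vector $s(\mathbf r)\in\mathbb R^n$. A rotation by $\alpha$ acts on the plane by $O_\alpha$, and on $\mathbb R^n$ by an orthogonal representation $D_\alpha$. The map is read out by a real-linear $\Pi:\mathbb R^n\to\mathbb C$ with $\Pi D_\alpha=e^{im\alpha}\Pi$. Here $m=1$ for the vector field of LYK, and $m=2$ for orientations defined modulo $\pi$.

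The field evolves by

$$\partial_t s=s\,(\mu-|s|^2)+L*s, \tag{1}$$

where $L$ is an integrable, even kernel of symmetric matrices. Let $\lambda$ be the largest eigenvalue of $\hat L(\mathbf q)$ over all $\mathbf q$, and assume $\lambda>0$. With $A=\lambda-L*{}\ge0$ and $\varepsilon=\mu+\lambda$, Eq. (1) becomes

$$\partial_t s=\varepsilon s-|s|^2s-As .$$

The parameter $\varepsilon>0$ is the distance from onset. We use units in which $\Lambda=2\pi$, and write $\mathbf k(\theta)=(\cos\theta,\sin\theta)$.

Invariance under a joint rotation means $\hat L(O_\alpha\mathbf q)=D_\alpha\hat L(\mathbf q)D_\alpha^{-1}$. Throughout, we assume that $\lambda$ is a **simple** eigenvalue of $\hat L(\mathbf k(0))$, with unit eigenvector $p$, and that $\Pi p\ne0$. Put

$$p(\theta)=D_\theta p,\qquad c(\theta)=p\cdot p(\theta).$$

Since $\hat L$ is even, $p(\theta+\pi)=(-1)^mp(\theta)$. We consider two kinds of coupling.

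* **Isotropic.** $L$ is invariant under all joint rotations, and $\lambda$ is an eigenvalue only for $|\mathbf q|=1$. The sharpness of tuning $\nu$ is defined by $1/\nu=\pi^{-1}\int_0^\pi c(\theta)^2d\theta$.

* **$N$-fold** ($N\ge2$). $L$ is invariant under joint rotations by multiples of $\pi/N$, and only these $D_\alpha$ need be defined. The eigenvalue $\lambda$ occurs only at the $2N$ points $\mathbf k(\pi j/N)$. The modes overlap weakly, in the sense that $\kappa=\sum_{j=1}^{N-1}c(\pi j/N)^2<1/4$.

Simplicity is where the reduced symmetry enters. Under full symmetry $\hat L$ commutes with every $D_\alpha$. The top eigenspace then contains a plane on which $D_\alpha$ rotates by $m\alpha$ and $\Pi\neq0$. For a unit vector $p'$ in this plane, the rainbow $s=\sqrt\varepsilon\,D_{x/m}\,p'$ has no pinwheels and minimizes the energy (3) below.

The following examples satisfy our assumptions.

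*Vectors.* The LYK coupling is $\hat L=J(q)+K(q)\,\mathbf q\mathbf q^T$. It is isotropic if it has a single critical wave number, at which $K\ne0$. Here $c(\theta)=\cos\theta$ and $\nu=2$.

*Tuning curves.* Let $s$ be a real trigonometric polynomial in twice the stimulus angle, with $N$ coefficients ($N\ge3$ odd). Let $D_\alpha$ shift the angle, $\Pi$ extract the first harmonic, and $p$ be the normalized Dirichlet kernel. The analogue of the LYK coupling is $\hat L=J(q)+K(q)\,p(\theta)p(\theta)^T$, where $\theta$ is the angle of $\mathbf q$. It is isotropic if it has a single critical wave number, at which $K>0$. Here

$$c(\theta)=\frac{\sin N\theta}{N\sin\theta},\qquad \nu=N. \tag{2}$$

The vector example is the case $N=2$ of this formula. In both examples we may subtract $\gamma f(q)\sin^2N\theta$ from $\hat L$, where $f\ge0$ is a smooth bump at $q=1$. The result is $N$-fold for every $\gamma>0$.

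*Collinear channels.* Let $s_j$ be the response to orientation $\pi j/N$, and let $\Pi s=\sum_je^{2\pi ij/N}s_j$. Couple each channel to itself by a rotated copy of one elongated kernel, whose transform peaks only at $\pm\mathbf k(0)$. This coupling is $N$-fold with $\kappa=0$, and its range does not depend on $N$.

### Results

The initial condition is $s(0)=\delta\xi$. The components of $\xi$ are independent, centered, stationary Gaussian fields with a common spectral density that is radial, positive and integrable.

Stationary fields on the probability space of $\xi$ form a Hilbert space, with $\|s\|^2=\mathbb E|s(\mathbf 0)|^2$. We define $\|s\|_4$ similarly. Fourier multipliers act on this space by the spectral theorem. Equation (1) is the gradient flow of the energy per unit area,

$$\mathcal E(s)=\tfrac12(s,As)-\tfrac\varepsilon2\|s\|^2+\tfrac14\|s\|_4^4 . \tag{3}$$

Since $\mathcal E+\frac\varepsilon2\|s\|^2$ is convex and lower semicontinuous, the flow exists and is unique for all time, and $\mathcal E$ does not increase [12].

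As in optical imaging, we count pinwheels after blurring. The map is $z=\Pi(\chi*s)$, where $\chi$ is a fixed real radial Schwartz function with $\hat\chi(1)\ne0$. Call a square *marked* if $z$ has no zero on its boundary and has nonzero winding number along it. Every marked square contains a zero of $z$. Define

$$\rho_b=(\Lambda/b)^2\;\mathbb P\big([0,b]^2\text{ is marked}\big).$$

Because $\xi$ is mixing, at each time $\rho_b$ is almost surely the number of marked pixels of side $b$ per area $\Lambda^2$.

Convergence in law of maps refers to locally uniform convergence, and we fix a metric for it. Winding numbers are stable under small perturbations. Hence $\rho_b$ is lower semicontinuous in the law, and continuous at laws with almost surely no zero on the boundary of the square.

For given $L$ and $\varepsilon$, we say that a property holds **permanently** if there is $\delta_0>0$ such that, for each $0<\delta<\delta_0$, it holds at all times $t\ge T(\delta)$, with $T(\delta)$ finite.

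**Theorem 1.** *Let $L$ be isotropic with $\nu>4m$. There are $\varepsilon_0,\rho_*>0$ such that, for $0<\varepsilon<\varepsilon_0$, the bound $\sup_b\rho_b\ge\rho_*$ holds permanently.*

An *$N$-planform* is a stationary field

$$\sqrt{2/N}\,\sum_{j=0}^{N-1}e^{im\theta_j}\cos\big(\mathbf k(\theta_j)\cdot\mathbf r+\phi_j\big),\qquad \theta_j=\alpha+\pi j/N, \tag{4}$$

with possibly random $\alpha$ and $\phi_j$. Put $R_N=1+(\frac12+2\kappa)/N$.

**Theorem 2.** *Let $L$ be $N$-fold and $\eta>0$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the law of the rescaled map*

$$\frac{z}{\hat\chi(1)\,\Pi p\,\sqrt{\varepsilon/R_N}}$$

*is permanently within $\eta$ of the set of laws of $N$-planforms. The following also hold, with $\varepsilon_0$ allowed to depend on $b$.*

*(a) If $m=1$, $N=2$ and $b<\pi/\sqrt2$, then permanently $|\rho_b-4|<\eta$.*

*(b) If $m=2$, $b<b_0(\eta)$ and $N\ge N_0(\eta,b)$, then permanently $|\rho_b-\pi|<\eta$. The law of the rescaled map is then also within $\eta$ of that of the Gaussian wave (10) below.*

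*(c) Let $L_0$ be isotropic and satisfy Eq. (2). In all these statements, one $\varepsilon_0$ serves for every $N$-fold $L$ with $\sup_{\mathbf q}\|\hat L-\hat L_0\|<\varepsilon_0$.*

In part (c) the modulation may be arbitrarily weak at fixed $\varepsilon$. Its strength affects only $\delta_0$ and $T$.

## III. Development of the map

Let $R_*=1+2/\nu$ for isotropic couplings, and $R_*=R_N$ for $N$-fold ones.

**Proposition.** *For every $\eta>0$ and all sufficiently small $\varepsilon$, permanently*

$$\mathcal E(s(t))\le\varepsilon^2\Big(-\frac1{4R_*}+\eta\Big).$$

*The bound on $\varepsilon$ is uniform for $N$-fold couplings close to an $L_0$ as in Theorem 2(c).*

We prove this in the next two subsections. Set $s=\sqrt\varepsilon\,v$ and $\tau=\varepsilon t$, so that

$$\partial_\tau v=v-|v|^2v-\varepsilon^{-1}Av .$$

We introduce a small amplitude $a$. Limits are taken in the order $\delta\to0$, then $\varepsilon\to0$, then $a\to0$. We repeatedly use the monotonicity $(|v|^2v-|v'|^2v')\cdot(v-v')\ge0$.

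### Linear regime

Let $v_\ell$ solve the linearized equation with the same initial condition, and put $M(\tau)=\|v_\ell\|$. The spectral measure of $A$ for $\xi$ has $0$ in its support. Hence $M'/M$, which does not depend on $\delta$, increases to $1$. Fix $\tau_1$ beyond which $M'/M\ge2/3$. Let $\tau_0$ be the first time at which $M=a$; it tends to infinity as $\delta\to0$.

Since $v_\ell$ is Gaussian, $\||v_\ell|^3\|\le\sqrt{15}\,M^3$. Monotonicity gives

$$\|v-v_\ell\|(\tau_0)\le\sqrt{15}\int_0^{\tau_0}e^{\tau_0-\tau}M^3\,d\tau .$$

For $\tau\ge\tau_1$ we have $M\le a\,e^{-2(\tau_0-\tau)/3}$. For $\tau\le\tau_1$ the ratio $M(\tau)/M(\tau_1)$ is bounded independently of $\delta$, so this part of the integral tends to zero. Thus, for small $\delta$,

$$\|v(\tau_0)-aG\|\le4a^3,\qquad G=v_\ell(\tau_0)/a . \tag{5}$$

The field $G$ is Gaussian, with $\|G\|=1$ and $(G,AG)\to0$ as $\delta\to0$. Its matrix spectral measure has the joint symmetry of $L$. It therefore converges weakly to $p(\theta)p(\theta)^T$ times the uniform probability measure on the critical wave vectors.

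### Saturation

Restart the clock at $\tau_0$, and let $\tau_a=\frac32\log(1/a)$. We construct an approximate solution $V$ on $[0,\tau_a]$. A similar division into linear and saturation stages is used for the Allen–Cahn equation in Ref. [13].

*Isotropic case.* Take $V=\beta(\tau)G$, with $\beta'=\beta-R_*\beta^3$ and $\beta(0)=a$.

*$N$-fold case.* Write $p_j=p(\pi j/N)$. Let $Z_j$ be the part of $p_j\cdot G$ cut out by a smooth Fourier bump at $\mathbf k(\pi j/N)$, for $0\le j<N$. As $\delta\to0$, the $Z_j$ converge in law to plane waves with independent complex Gaussian amplitudes. Take $V=\sum_j2\,\mathrm{Re}(B_j)\,p_j$, where at each point

$$B_j'=B_j\Big(1-\sum_lg_{jl}x_l\Big),\qquad x_l=2|B_l|^2,\qquad B_j(0)=aZ_j. \tag{6}$$

Here $g_{jj}=3/2$, and $g_{jl}=1+2(p_j\cdot p_l)^2$ for $j\ne l$. These are the usual amplitude equations [14].

Since $\kappa<1/4$, the matrix $g$ is positive definite. Its rows sum to $NR_N$, so $x_j=x^*=1/(NR_N)$ is an equilibrium. Volterra's function $\sum_j(x_j-x^*\log x_j)$ has derivative $-2(x-x^*)\cdot g(x-x^*)$. Hence this equilibrium attracts compact subsets of the open positive orthant uniformly.

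We have $x_j\le2a^2|Z_j|^2e^{2\tau}$. Inserting this in Eq. (6) shows that, at time $\log(1/a)$,

$$2|Z_j|^2e^{-C|Z|^2}\le x_j\le2|Z_j|^2 .$$

Also, $\sum_jx_j$ never exceeds the larger of $1$ and its initial value. By dominated convergence,

$$\|V(\tau)\|^2\to1/R_*\qquad\text{for }\tau_a-1\le\tau\le\tau_a, \tag{7}$$

as $\delta\to0$ and then $a\to0$. The same holds in the isotropic case, where there is a single amplitude equation.

Next consider the residual $F=\partial_\tau V-V+|V|^2V$. Both $V$ and $F$ are continuous, polynomially bounded functions of Gaussian fields whose covariances converge as $\delta\to0$. Their spectral measures therefore converge weakly, and in particular $\|AV\|\to0$. We claim that the limiting residual has no component in $\ker A$.

In the isotropic case, let $\Sigma=\mathbb E\,GG^T$. Wick's formula gives

$$|G|^2G-R_*G=(1+2\Sigma-R_*)G+{:}|G|^2G{:}\,.$$

The first term has no critical component, because $p(\theta)\cdot\Sigma p(\theta)=1/\nu$. The spectral measure of the second is dominated by the triple convolution of arc length on the unit circle. That convolution is absolutely continuous in the plane, and gives the circle no mass.

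In the $N$-fold case, $F$ is a finite sum of plane waves. Three unit vectors add up to a unit vector only if two of them cancel. So the only wave vectors of $F$ on the circle are the critical ones, and Eq. (6) makes their amplitudes orthogonal to the corresponding $p_j$. On these waves $A$ has a positive lower bound, uniform for $L$ near $L_0$.

Let $P$ be the spectral projection of $A$ onto $[0,\sqrt\varepsilon]$. The claim shows that $\limsup_{\delta\to0}\|PF\|\to0$ as $\varepsilon\to0$. For the error $d=v-V$ we have

$$|(d,(1-P)F)|\le\varepsilon^{-1/4}(d,Ad)^{1/2}\|F\|.$$

Monotonicity and Young's inequality then give

$$\frac{d}{d\tau}\|d\|^2+\frac{(d,Ad)}{\varepsilon}\le3\|d\|^2+\Big(\|PF\|+\frac{\|AV\|}{\varepsilon}\Big)^2+\sqrt\varepsilon\,\|F\|^2 .$$

Use Eq. (5), $\|V(0)-aG\|\to0$, and $e^{3\tau_a}=a^{-9/2}$. By Gronwall's inequality,

$$\sup_{\tau\le\tau_a}\|d\|^2+\frac1\varepsilon\int_0^{\tau_a}(d,Ad)\,d\tau\le Ca^{3/2}+o(1). \tag{8}$$

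Finally, the equation for $\|v\|^2$ eliminates the quartic term from the energy:

$$\frac{\mathcal E}{\varepsilon^2}=\frac{(v,Av)}{4\varepsilon}-\frac14\|v\|^2-\frac18\frac{d}{d\tau}\|v\|^2 .$$

Integrate over $[\tau_a-1,\tau_a]$. By Eqs. (7) and (8), the result tends to $-1/(4R_*)$. Since $\mathcal E$ does not increase, the bound holds at all later times. Near $L_0$ the matrix $g$ stays uniformly positive definite, so $a$ and $\varepsilon$ can be chosen uniformly. This proves the Proposition. ∎

### Late times

Call a stationary field *critical* if $Av=0$ and $\|v\|_4<\infty$. Put

$$e(v)=-\tfrac12\|v\|^2+\tfrac14\|v\|_4^4 .$$

**Lemma 1.** *Let $\varepsilon_i\to0$ and $\hat L_i\to\hat L$ uniformly, where $L$ is isotropic or $N$-fold. Let $s_i$ be stationary fields with $\mathcal E_i(s_i)\le\varepsilon_i^2(e_0+o(1))$. Then a subsequence of $z_i/\sqrt{\varepsilon_i}$ converges in law to $\hat\chi(1)\Pi v$, where $v$ is critical for $L$ and $e(v)\le e_0$.*

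*Proof.* For $v_i=s_i/\sqrt{\varepsilon_i}$ we have

$$\frac{(v_i,A_iv_i)}{2\varepsilon_i}+e(v_i)\le e_0+o(1).$$

Hence $\|v_i\|_4$ is bounded and $(v_i,Av_i)\to0$. The spectral measures of the $v_i$ therefore concentrate on the unit circle.

Put $v_i'=\chi*v_i/\hat\chi(1)$. Then $\|v_i'-v_i\|\to0$. Each derivative of $v_i'$ is bounded in $L^4$, so a subsequence converges in law to a stationary field $v$. The $L^4$ bound makes the covariances converge, which gives $(v,Av)=0$ and $\|v\|=\lim\|v_i\|$. Fatou's lemma gives $\|v\|_4\le\liminf\|v_i\|_4$. ∎

Almost every ergodic component of a critical field is critical. For a nonzero ergodic critical field, let $w$ be its normalized spectral measure on directions modulo $\pi$, and let $w_j$ be the masses of its atoms. The next three lemmas are proved in the supporting information.

**Lemma 2.** *Such a field satisfies $\|v\|_4^4\ge R(w)\|v\|^4$, where*

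$$R(w)=1+\frac12\sum_jw_j^2+2\iint_{\theta\ne\theta'}c(\theta-\theta')^2\,dw\,dw . \tag{9}$$

*Hence $e(v)\ge-1/(4R(w))$, and equality requires $\|v\|^2=1/R(w)$.*

**Lemma 3.** *Let $L$ be isotropic and $v$ be such a field. If $\Pi v$ almost surely has no isolated zero of nonzero index, then $w$ is carried by at most $m$ directions.*

**Lemma 4.** *Let $m=2$. As $N\to\infty$, any sequence of $N$-planforms converges in law to the centered Gaussian field $z_\infty$ with*

$$\mathbb E\,z_\infty(\mathbf r)\overline{z_\infty(\mathbf 0)}=J_0(r),\qquad \mathbb E\,z_\infty(\mathbf r)z_\infty(\mathbf 0)=J_4(r)e^{4i\varphi}. \tag{10}$$

*Here $(r,\varphi)$ are polar coordinates and $J_0,J_4$ are Bessel functions. Each $\rho_b$ is continuous at this law, and $\rho_b(z_\infty)\to\pi$ as $b\to0$.*

*Proof of Theorem 1.* Suppose the theorem fails. By the Proposition there are $\varepsilon_i\to0$ and fields $s_i$ with $\sup_b\rho_b\to0$, satisfying Lemma 1 with $e_0=-1/(4+8/\nu)$. By lower semicontinuity, the limit $\Pi v$ has $\rho_b=0$ for every $b$.

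An isolated zero of nonzero index lies in a marked square with rational corners. By stationarity, $\Pi v$ almost surely has no such zero. Lemma 3 and Eq. (9) give $R(w)\ge1+1/(2m)$ for almost every nonzero ergodic component. Hence

$$-\frac1{4+2/m}\le e(v)\le-\frac1{4+8/\nu},$$

which contradicts $\nu>4m$. ∎

*Proof of Theorem 2.* We first minimize $R(w)$.

For an $N$-fold coupling, $R(w)=\sum_{j,l}g_{jl}w_jw_l$ is strictly convex and cyclically symmetric. Its minimum is $R_N$, attained only at equal weights.

For the isotropic coupling $L_0$, write

$$R(w)=1+\frac12\iint c^2\,dw\,dw+\frac32\iint_{\theta\ne\theta'}c^2\,dw\,dw .$$

By Eq. (2), $c^2$ is a multiple of the Fejér kernel. As in Welch's bound [15],

$$\iint c^2\,dw\,dw=\frac1N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)\Big|\int e^{2il\theta}dw\Big|^2\ge\frac1N .$$

Thus $R(w)\ge1+1/(2N)$. Equality makes the off-diagonal integral vanish, so $w$ is carried by a set $\alpha+(\pi/N)\mathbb Z$. It also makes the Fourier coefficients with $0<|l|<N$ vanish, so the weights are equal. Note that $R_N\to1+1/(2N)$ as $L\to L_0$.

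Now suppose the first assertion fails along a sequence $\varepsilon_i\to0$, with $L$ fixed or, for part (c), with $L_i\to L_0$. The Proposition and Lemma 1 give a critical limit $v$ with $e(v)\le-1/(4\min R)$. By Lemma 2, almost every ergodic component attains this value. It therefore has $\|v\|^2=1/\min R$, and its spectrum consists of $N$ equally spaced directions of equal weight.

In an ergodic field, the amplitude of each spectral atom has constant modulus. The rescaled limit is therefore an $N$-planform, which is a contradiction.

For (a), the zeros of a 2-planform with $m=1$ are nondegenerate and form a square lattice of spacing $\pi$. A pixel of side $b<\pi/\sqrt2$ holds at most one of them, and by stationarity almost surely none lies on its boundary. So $\rho_b$ is continuous at every such limit, and equals $\Lambda^2/\pi^2=4$. Part (b) follows from Lemma 4. ∎

## IV. Conclusions

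Joint rotation symmetry allows the most unstable mode to be nondegenerate, and this excludes the rainbow from the critical fields. Near onset, and under the assumptions of Theorem 1 or Theorem 2(a, b), saturation takes small noise below the energy of all pinwheel-free states. The pinwheels then survive whatever rearrangements follow.

The same equation gives a square lattice for vectors, and a density near $\pi$ for finely resolved tuning curves. The models of Refs. [8–10] obtain the latter from a nonlocal saturation. Here the saturation is pointwise. Waves in different directions can coexist because the coupling to topography places them in different orientation channels.

Our results have definite limits. The simulations of LYK were made on a lattice and far from onset, whereas we treat the continuum near onset. For two components with exactly isotropic couplings, the saturated field has $e=-1/8$ and stripes have $e=-1/6$, so the argument does not apply. For isotropic couplings with sharp tuning, we prove a positive density but do not find its value. Finally, the Gaussian wave (10) is completely polarized, and we make no claim that cortical maps are.

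## SUPPORTING INFORMATION

An ergodic critical field has a spectral representation

$$v(\mathbf r)=\int_0^{2\pi}p(\theta)\,e^{i\mathbf k(\theta)\cdot\mathbf r}\,dZ(\theta).$$

Let $\sigma$ be the spectral measure of $Z$. For smooth $f$, put $X_f=\int f\,e^{i\mathbf k\cdot\mathbf r}dZ$, and write $X_l$ when $f=e^{il\theta}$. These fields are convolutions of $v$ with Schwartz kernels. They lie in $L^4$, and $\|X_l\|_4$ grows at most polynomially in $l$. Their sample paths solve the Helmholtz equation and are real analytic. In the $N$-fold case we extend $p(\theta)$ smoothly; only its values on the support of $\sigma$ matter.

**Fourth Moment of a Critical Field**

We prove Lemma 2 by adding up parts of the spectral mass of $|v|^2$. The geometric input, as in Zygmund's inequality [16], is that a nonzero sum of two unit vectors determines the pair.

*The origin.* The mass at $\mathbf q=0$ is $\|v\|^4$.

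*The region $0<|\mathbf q|<2$.* For a smooth function $H=\sum H_{ll'}e^{il\theta+il'\theta'}$, define $Q(H)=\sum H_{ll'}X_lX_{l'}$. The series converges in $L^2$, and

$$Q(f\otimes g)=X_fX_g,\qquad Q\big(p(\theta)\cdot p(\theta')\big)=|v|^2 .$$

Translating $Q(H)$ by $\mathbf r$ multiplies $H$ by $e^{i(\mathbf k+\mathbf k')\cdot\mathbf r}$. Hence a Schwartz multiplier $h$ sends $Q(H)$ to $Q(h(\mathbf k+\mathbf k')H)$.

Let $f$ and $g$ be supported in closed arcs $I$ and $I'$ that are disjoint modulo $\pi$. The spectra of $|X_f|^2$ and $|X_g|^2$ consist of chords of these arcs, and meet only at the origin. By ergodicity,

$$\|X_fX_g\|=\|X_f\|\,\|X_g\|. \tag{S1}$$

The map $(\theta,\theta')\mapsto\mathbf k+\mathbf k'$ embeds $I\times I'$ in the plane. So the spectral measure of $X_fX_g$ may be viewed as a measure on $I\times I'$, and every smooth function there acts as a multiplier.

Apply Eq. (S1) with $f$ and $g$ multiplied by arbitrary smooth functions. This identifies the measure as $|f|^2\sigma\otimes|g|^2\sigma$. Therefore $\|Q(H)\|^2=\iint|H|^2d\sigma\,d\sigma$ whenever $H$ is supported inside $I\times I'$.

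Now let $h$ be supported in a small disk within $0<|\mathbf q|<2$. Then $h(\mathbf k+\mathbf k')\,p(\theta)\cdot p(\theta')$ is the sum of such an $H$ and its image under $\theta\leftrightarrow\theta'$. The multiplier $h$ thus sends $|v|^2$ to $2Q(H)$, whose squared norm is $2\iint|h|^2c^2\,d\sigma\,d\sigma$. The total mass in this region is therefore

$$2\|v\|^4\iint_{\theta\ne\theta'}c^2\,dw\,dw .$$

*The circle $|\mathbf q|=2$.* Let $Y$ be the plane wave belonging to an atom of $Z$ at $\mathbf k$. Its modulus is constant, with $|Y|^2=\frac12w_j\|v\|^2$. The spectrum of $v\bar Y$ lies on a circle through the origin, which meets its own negative only there. Hence

$$\mathbb E\big[|v|^2\bar Y^2\big]=\mathbb E[v\bar Y]\cdot\mathbb E[v\bar Y]=|Y|^4 .$$

So $|v|^2$ has mass at least $|Y|^4$ at each of $\pm2\mathbf k$. Together these give $\frac12w_j^2\|v\|^4$. Adding the three contributions proves Eq. (9). ∎

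**Critical Fields without Pinwheels**

To prove Lemma 3, normalize $\Pi p=1$, so that $z=\Pi v=X_m$. The phase current is

$$\mathbf j=\mathrm{Im}(\bar z\nabla z)=|z|^2\nabla\arg z .$$

We first show that it has a stationary stream function. With $\partial_\pm=\partial_x\pm i\partial_y$, we have $\partial_\pm X_l=iX_{l\pm1}$. Reality of $v$ gives $\bar X_l=(-1)^{m+l}X_{-l}$. Put $Y_l=\bar X_lX_{l+1}$. Then

$$\partial_+|X_l|^2=i(Y_l-Y_{l-1}),\qquad Y_{-l-1}=-Y_l,\qquad j_x+ij_y=\tfrac12(Y_m+Y_{m-1}).$$

By telescoping, the stationary analytic function

$$\psi=\frac14\sum_{|l|\le m}|X_l|^2+\frac14\sum_{|l|<m}|X_l|^2$$

satisfies $\partial_+\psi=i(j_x+ij_y)$. Thus $\nabla\psi$ is $\mathbf j$ turned by a right angle, and $\mathbb E|\nabla\psi|<\infty$.

Suppose $\mathbf j\equiv0$. Then $e^{-i\alpha}z$ is real for some $\alpha$, which is nonrandom modulo $\pi$ by ergodicity. Since $\bar z=X_{-m}$, this forces $e^{2im\theta}=e^{2i\alpha}$ for $\sigma$-almost every $\theta$. At most $m$ directions remain, as claimed.

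We now assume that almost surely $\mathbf j\not\equiv0$, and derive a contradiction.

*Step 1: $\psi$ has no local extremum.* Near any point, an analytic level set consists of that point and finitely many arcs issuing from it.

Suppose an extremum is isolated in its level set. By Łojasiewicz's gradient inequality it is an isolated critical point. Nearby levels contain small closed curves on which $\mathbf j$ is tangent and nonzero. Along such a curve $\arg z$ is strictly monotone, so the winding number is nonzero. Every zero of $z$ is a critical point of $\psi$. The extremum is therefore an isolated zero of nonzero index, contrary to assumption.

Otherwise there is a smooth arc of local extrema, on which $\mathbf j=0$. There are two cases.

* If $z\ne0$ on a subarc, then $\nabla\arg z=0$ there.
* If $z=0$ on the arc, write $z=h\,\zeta(t)+O(h^2)$, where $t$ is arc length and $h$ is the normal coordinate. Then $\partial_h\psi=\pm h^2\,\mathrm{Im}(\bar\zeta\zeta')+O(h^3)$. An extremum at $h=0$ requires $\mathrm{Im}(\bar\zeta\zeta')=0$. So on a subarc $\zeta$ vanishes or has constant argument.

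In both cases some $\mathrm{Im}(e^{-i\alpha}z)$ vanishes, with its gradient, on an arc. By uniqueness for the Cauchy problem of the Helmholtz equation, it vanishes everywhere. Then $\mathbf j\equiv0$, contrary to assumption.

*Step 2: level sets of $\psi$ do not branch.* By Step 1, the sectors between the level arcs at any point are alternately higher and lower. Call a point with at least two higher sectors a saddle. We exclude saddles by a count in the manner of Burton and Keane [17].

If saddles occur, there are rationals $t$ and $\eta>0$ for which saddles of the following kind have positive density. The level of the saddle is below $t$. From two of its higher sectors, paths that stay above this level reach $\{\psi>t+\eta\}$ within unit distance.

Let $B$ be a disk of radius $\ell$. A *high arc* is a component of $\partial B\cap\{\psi>t\}$ on which $\psi$ somewhere exceeds $t+\eta$. There are at most $1+\eta^{-1}\int_{\partial B}|\nabla\psi|$ high arcs, so their mean number is $O(\ell)$.

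Take one of our saddles in $B$, at distance more than one from $\partial B$. Since $\psi$ has no local maximum, each of its two paths can be continued to a high arc while staying above the level of the saddle. Regard the saddle as an edge joining these two arcs.

The resulting graph has no loop or cycle. If it had one, take a saddle $\mathbf r_0$ of lowest level in it. We would obtain a Jordan curve in $\{\psi\ge\psi(\mathbf r_0)\}$ that leaves $\mathbf r_0$ through one higher sector and returns through another. This curve encloses a lower sector, and hence a local minimum, contradicting Step 1.

So there are no more such saddles than high arcs. But their mean number is at least of order $\ell^2$, a contradiction.

*Step 3: flow along a nodal set.* Since $\mathbf j\not\equiv0$, there is a rational $\alpha$ with the following property. Writing $e^{-i\alpha}z=u_1+iu_2$, with positive probability $\mathbf j\ne0$ somewhere on $\Gamma=\{u_2=0\}$. As the nodal set of a Helmholtz solution, $\Gamma$ consists locally of finitely many analytic curves crossing transversally.

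The set $\Gamma$ has finite mean length per unit area. Indeed, on a fixed line $u_2$ is almost surely a nonzero entire function of exponential type at most one, by the Paley–Wiener–Schwartz theorem. Jensen's formula bounds the density of its zeros by an absolute constant. The ergodic theorem and integration over horizontal and vertical lines then bound the mean length.

On $\Gamma$ we have $\mathbf j=u_1\nabla u_2$, so $\nabla\psi$ is tangent to $\Gamma$. Discard the curves on which $u_1\equiv0$, and orient the remaining arcs by increasing $\psi$. At every point, as many arcs enter as leave:

* Suppose $z\ne0$ on a punctured neighborhood of the point. An arc leaves or enters according to the sign of $u_1\partial_\varphi u_2$, where $\varphi$ is the local polar angle. These signs add up to twice the winding number of $z$, which is zero by assumption.
* Otherwise $z$ vanishes on one of the curves through the point, and $\psi$ is constant on that curve. By Steps 1 and 2, $\psi$ is higher on one side of it and lower on the other. Every other curve crosses it, and so enters once and leaves once.

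It follows that $\int d(\omega\arctan\psi)=0$ over the oriented arcs, for every smooth compactly supported $\omega\ge0$. Hence

$$\int_\Gamma\omega\,\frac{|\nabla\psi|}{1+\psi^2}\le\frac\pi2\int_\Gamma|\nabla\omega| .$$

Let $\omega$ equal one on a disk of radius $\ell$, and fall to zero over a unit distance. The left side has mean at least a positive multiple of $\ell^2$, while the right side has mean $O(\ell)$. This contradiction proves Lemma 3. ∎

**Density of Zeros for Planforms with Many Directions**

The phases in Eq. (4) need not be independent. To prove Lemma 4 we use moments, in the spirit of Bourgain's derandomization [18], together with Mann's theorem [19]. That theorem states that if $l$ roots of unity sum to zero, and no proper subsum vanishes, then their ratios have order dividing the product of the primes up to $l$.

Condition on the set of directions, which is invariant under translations. A real linear functional of finitely many values of the planform can be written as

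$$S=(2N)^{-1/2}\sum_{j=0}^{2N-1}f(\theta_j)\,\zeta_j,\qquad|\zeta_j|=1,\quad\zeta_{j+N}=\bar\zeta_j .$$

Here $f$ is smooth, does not depend on $N$, and satisfies $f(\theta+\pi)=\overline{f(\theta)}$. By stationarity, $\mathbb E\,\zeta_{j_1}\cdots\zeta_{j_l}=0$ unless the corresponding wave vectors sum to zero.

Each vanishing sum splits into minimal vanishing blocks of at least two terms. By Mann's theorem, each block can be chosen in $O_l(N)$ ways. A tuple that does not split into opposite pairs has at most $(l-1)/2$ blocks. All such tuples therefore contribute $O_l(N^{-1/2})$ to $\mathbb ES^l$.

For tuples of opposite pairs, the product of the $\zeta$'s is one. Up to $O_l(1/N)$, they give the Gaussian moments with variance $(2\pi)^{-1}\int|f|^2d\theta$. All derivatives of the planforms have uniformly bounded second moments, so their laws are tight. They converge to a Gaussian field, and the angular integrals give Eq. (10).

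Since $J_4(r)=O(r^4)$, the second covariance in Eq. (10) does not affect the joint law of $z_\infty$ and its gradient at a point. The density of zeros is thus that of the complex random wave, $1/(4\pi)$ [4, 20], as observed in Refs. [8, 21]. The zeros are almost surely nondegenerate [22]. They form a simple stationary point process of finite intensity, so almost surely none lies on the boundary of a given pixel.

For such a process, a pixel of side $b$ contains exactly one zero with probability $b^2/(4\pi)+o(b^2)$. It contains two or more with probability $o(b^2)$. Hence $\rho_b(z_\infty)\to\Lambda^2/(4\pi)=\pi$. ∎
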